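# THREE PROBES PER COORDINATE FOR STABLY DECODING A VECTOR THROUGH RELU ACTIVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the additive model $y=\sum_{k=1}^d\mathrm{ReLU}(w_k+x_k)$ of Oymak and Asif, in which a bounded vector $w$ is observed through $n$ random probes $x$. We ask how many probes are needed if one set of probes must serve every $w$. For probe distributions such as the Gaussian, and a box wider than a fixed constant, there are two different sharp thresholds. All vectors become exactly decodable at $n=2d$, but they become stably decodable only at $n=3d$. For $n/d\to\delta\in(2,3)$, the best decoder amplifies worst-case noise by $d^{1/(2\delta-4)+o(1)}$. For $\delta>3$ the amplification is bounded. This last guarantee holds for every probe distribution that has mass on both sides of the box.

## 1. INTRODUCTION

This paper concerns the recovery of a vector $w\in[-\Theta,\Theta]^d$ from the pooled outputs $y_i=\sum_k\max\{0,w_k+x_{ik}\}$, where the probes $x_i$ are known and have i.i.d. entries. Oymak and Asif [1] proposed this model for recommendation systems, with $w$ the embedding of a user and the $x_i$ the embeddings of items. They proved that centered gradient descent recovers one fixed vector, using a fresh batch of $O(d\log n)$ probes at each iteration. A recommender, however, shows the same items to all of its users. How many probes does it take to tell every pair of users apart, and how many to do so in the presence of noise?

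Our first contribution is that these questions have different answers: asymptotically, $2d$ and $3d$. The first number matches the count of unknowns in a pair of vectors. The second comes from the kink of the ReLU, which makes each column of the Jacobian vary like a Brownian path as $w_k$ moves.

Our second contribution is the exact power of $d$ that governs noise amplification between the two thresholds. The exponent diverges as $n/d\downarrow2$. It tends to $1/2$ as $n/d\uparrow3$, and then jumps to zero.

Finally, stability above $3d$ requires no density and no moments. The only assumption is that the tail quantity of [1] is positive. Its size affects the stability constant but not the number of probes. Thus $3$ is the optimal distribution-free oversampling ratio.

### 1.1. Related Work

For analytic models with $d$ parameters, $2d+1$ generic samples separate all distinguishable parameters [2, 3]. Grohs and Trödler [4] show that for tanh networks the same number gives Lipschitz stability on compact sets of regular parameters, with a constant obtained by compactness. These arguments do not apply here, because two ReLU models agree on an open set of probes; see [5] for related obstructions. The shifts of smooth networks are recovered from queries in [6].

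Sharp injectivity thresholds are known for a Gaussian ReLU layer [7], where every neuron is observed. In real Gaussian phase retrieval, injectivity and dimension-free stability both begin at ratio $2$ [8]. We know of no earlier threshold for the additive model.

Our positive results use the small-ball method [9], the decomposition of the sphere by compressibility and least common denominator [10], and random rounding [11]. Our negative results add one constraint at a time, as Perkins and Xu [12] do for the symmetric perceptron. Our count of Fourier resonances is in the spirit of [13, 14].

## 2. PROBLEM STATEMENT

Let $\phi(a)=\max\{0,a\}$ and $\mathcal C_\Theta=[-\Theta,\Theta]^d$. The entries $x_{ik}$, $i\le n$, $k\le d$, are independent copies of a random variable $X$. The encoder is
$$F(w)=\Big(\sum_{k=1}^d\phi(w_k+x_{ik})\Big)_{i\le n}.$$
We measure its invertibility by
$$\kappa=\inf_{w\ne w'\in\mathcal C_\Theta}\frac{\|F(w)-F(w')\|}{\sqrt n\,\|w-w'\|},$$
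where the norms are Euclidean. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$ be the centering used in [1], and let $\bar\kappa\le\kappa$ be the same infimum for $\Pi F$.

### 2.1. Decoder

Given $y=F(w)+e$, any least squares solution $\hat w\in\mathcal C_\Theta$ obeys $\|\hat w-w\|\le2\|e\|/(\kappa\sqrt n)$. Conversely, the observation $(F(w)+F(w'))/2$ shows that no decoder can guarantee a constant smaller than $1/\kappa$ in place of $2/\kappa$. So $1/\kappa$ is the optimal noise amplification, up to a factor of two.

**Definition 2.1 (Critical quantities)** *Let $p(t)=\mathbb P(X+t\ge0)$ and $\ell(t)=\log\frac{p(t)}{1-p(t)}$. The tail quantity of [1] and the width of the box are*
$$\mathcal T=\mathbb P(X\ge\Theta)\,\mathbb P(X<-\Theta),\qquad L=\ell(\Theta)-\ell(-\Theta).$$
*Call $X$ regular if its law on $[-\Theta,\Theta]$ has a density bounded away from $0$ and $\infty$.*

Throughout, $X$ and $\Theta$ are fixed and $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ do not depend on $d$ and may change from line to line.

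## 3. MAIN RESULT

**Theorem 3.1** *There is an absolute constant $L_0$ with the following property. Suppose $\mathcal T>0$ and $n/d\to\delta\in(0,\infty)$. For $\delta>2$ put $\beta=1/(2\delta-4)$. Each of the following holds w.h.p.*

*(a) If $\delta>3$, then $\bar\kappa\ge c(\delta,\mathcal T)>0$.*

*(b) If $2<\delta\le3$, $X$ is regular and $\alpha>\beta$, then $\bar\kappa\ge d^{-\alpha}$.*

*(c) If $2<\delta<3$, $X$ is regular, $L\ge L_0$ and $\alpha<\beta$, then $\kappa\le d^{-\alpha}$.*

*(d) If $\delta<2$, $X$ is regular and $L\ge L_0$, then $F$ is constant on a nondegenerate segment in $\mathcal C_\Theta$.*

For $X\sim N(0,\sigma^2)$, all four parts apply once $\Theta/\sigma$ exceeds an absolute constant. Some condition on the width is necessary in (c) and (d), as Remark 4.4 shows.

Since $2\phi(a)=a+|a|$, the map $2\Pi F$ equals $w\mapsto\Pi(\|w+x_i\|_1)_i$ up to a constant vector. The same thresholds therefore govern locating a point from its $\ell_1$ distances to random anchors, when the distances share an unknown offset.

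### 3.1. Approach

For $t,t+h\in[-\Theta,\Theta]$, define the slope function
$$g_{t,h}(x)=\int_0^1\mathbf 1(x+t+yh\ge0)\,dy .$$
Then
$$F(w+\Delta)-F(w)=A\Delta,\qquad A_{ik}=g_{w_k,\Delta_k}(x_{ik}).\tag{1}$$

The following count explains the theorem. A typical fixed pair $w,w+\Delta$ has difference quotient below $\epsilon$ with probability about $\epsilon^n$. Specifying the direction of $\Delta$ to accuracy $\epsilon$ takes $\epsilon^{-1}$ choices per coordinate. Specifying the matrix takes $\epsilon^{-2}$ more, because $\|g_{t,0}-g_{t',0}\|_{L^2}\asymp|t-t'|^{1/2}$. Comparing $\epsilon^{-3d}$ with $\epsilon^n$ gives the threshold $3$.

Below $\epsilon=d^{-1/2}$ the individual kinks are resolved, and the total number of choices per coordinate is only $\sqrt d\,\epsilon^{-2}$. Solving $\sqrt d\,\epsilon^{\delta-2}=1$ gives $\epsilon=d^{-\beta}$. Section 4 turns this count into a union bound, and Section 5 shows that the predicted pairs exist.

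## 4. DECODING GUARANTEES

In this section $d\le n$. Let $\mathcal G$ be the class of nondecreasing functions $\mathbb R\to[0,1]$ that equal $0$ on $(-\infty,-\Theta)$ and $1$ on $[\Theta,\infty)$. It contains all slope functions. Given $g_1,\dots,g_d\in\mathcal G$, write $g_k^\circ=g_k-\mathbb Eg_k(X)$, $A=(g_k(x_{ik}))$ and $A^\circ=(g_k^\circ(x_{ik}))$. Note that $\Pi A=\Pi A^\circ$.

We use two standard facts. First, let $\zeta(a)=\min(|a|,1)$ and let $\sigma_i$ be independent random signs. Symmetrization, contraction [15] and bounded differences show that, for any class $\mathcal H$ of functions of one probe, w.h.p.
$$\sup_{H\in\mathcal H}\Big|\frac1n\sum_i\zeta(H(x_i))-\mathbb E\zeta(H)\Big|\le\frac4n\,\mathbb E\sup_{H\in\mathcal H}\Big|\sum_i\sigma_iH(x_i)\Big|+n^{-1/4}.\tag{2}$$
Second, every $g\in\mathcal G$ satisfies $|\mathbb Ee^{isg(X)}|^2\le1-2\mathcal T(1-\cos s)$. Esseen's inequality therefore gives
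$$\sup_b\mathbb P\Big(\Big|\sum_kv_kg_k(x_{1k})-b\Big|\le\epsilon\Big)\le C\epsilon\int_{-1/\epsilon}^{1/\epsilon}e^{-\mathcal T\sum_k(1-\cos sv_k)}\,ds.\tag{3}$$

### 4.1. Uniform Estimates

**Lemma 4.1 (Lipschitz bound)** *For a unit vector $u\in\mathbb R^n$, the variables $M_k(u)=\sup_{g\in\mathcal G}|\sum_iu_ig^\circ(x_{ik})|$ are subgaussian with an absolute constant. W.h.p., $\|A^\circ\|\le C\sqrt n$ for all $g_1,\dots,g_d\in\mathcal G$. In particular, $\Pi F$ is $C\sqrt n$-Lipschitz on $\mathcal C_\Theta$.*

*Proof.* Each $g$ is an average of indicators of half-lines. After symmetrizing and sorting the $x_{ik}$, the supremum is at most the largest absolute partial sum of the $\sigma_iu_i$. Lévy's and Hoeffding's inequalities give the first claim.

The $M_k(u)$ are independent, so $\sup\|(A^\circ)^Tu\|^2\le\sum_kM_k(u)^2\le Cn$ with probability at least $1-e^{-2n}$. Take a union bound over a $1/2$-net of the sphere of size $5^n$. The last claim follows from (1). ∎

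Call a unit vector $v$ *spread* if at least $\eta_0d$ of its coordinates satisfy $\eta_0/\sqrt d\le|v_k|\le1/\sqrt{\eta_0d}$. These coordinates give
$$\sum_k(1-\cos sv_k)\ge cs^2\qquad\text{for }|s|\le\sqrt{\eta_0d}.\tag{4}$$

**Lemma 4.2 (Directions that are not spread)** *There are $\eta_0,c>0$, depending only on $\mathcal T$, such that w.h.p. $\|\Pi Av\|\ge c\sqrt n$ for all $g_1,\dots,g_d\in\mathcal G$ and all unit vectors $v$ that are not spread.*

*Proof.* Apply (2) to $H(x)=\sum_kv_kg_k^\circ(x_k)-b$ with $|b|\le C$. For an independent copy $H'$ we have $\mathbb E(H-H')^2\ge2\mathcal T$ and $\mathbb E(H-H')^4\le3$. By the Paley–Zygmund inequality, $2\mathbb E\zeta(H)\ge\mathbb E\zeta(H-H')\ge c(\mathcal T)$.

At most $2\eta_0d$ coordinates of $v$ exceed $\eta_0/\sqrt d$ in magnitude. With $M_k=M_k(\sigma/\sqrt n)$, this gives
$$\sum_k|v_k|M_k\le(2\eta_0d)^{1/4}\|M\|_4+\eta_0\|M\|_2 .$$
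The right side of (2) is thus at most $C\eta_0^{1/4}+o(1)$. For small $\eta_0$ we get $\frac1n\sum_i\zeta(H(x_i))\ge c$ uniformly. Now take $b$ to be the mean of the entries of $A^\circ v$, which is bounded by Lemma 4.1. ∎

**Lemma 4.3 (Moving the kinks)** *Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer. W.h.p., for all $\|v\|\le1$ and all $e_k=g_k-\tilde g_k$ with $g_k,\tilde g_k\in\mathcal G$ and $\mathbb E|e_k(X)|\le2\epsilon^2$,*
$$\frac1n\sum_i\zeta\Big(\sum_kv_ke_k^\circ(x_{ik})\Big)\le C\epsilon\sqrt{\log(1/\epsilon)},$$
*where $C$ is absolute.*

*Proof.* Each summand has mean at most $\sqrt2\epsilon$, so it suffices to bound the right side of (2). Write $x_{ik}$ as the quantile function of $X$ at a uniform variable $u_{ik}$, and let
$$N_k=\sup_{I}\frac{|\sum_i\sigma_i\mathbf 1(u_{ik}\in I)|}{\sqrt{n(|I|+\epsilon^2)}},$$
where $I$ ranges over subintervals of $[0,1]$.

Divide $[0,1]$ into cells of length $\epsilon^2$. Except with exponentially small probability, each cell holds at most $2n\epsilon^2$ of the $u_{ik}$. Each $I$ lies in one of at most $\epsilon^{-4}$ unions $J$ of consecutive cells, with $|J|\le|I|+2\epsilon^2$. Lévy's and Hoeffding's inequalities within each $J$ give $\mathbb EN_k^2\le C\log(1/\epsilon)$.

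Slicing $g_k$ and $\tilde g_k$ at height $y$ gives $e_k=\int_0^1\pm\mathbf 1_{I_y}\,dy$ in quantile coordinates, with $\int|I_y|\,dy\le2\epsilon^2$. By Jensen's inequality,
$$\Big|\sum_i\sigma_ie_k^\circ(x_{ik})\Big|\le N_k\epsilon\sqrt{3n}+2\epsilon^2\Big|\sum_i\sigma_i\Big|.$$
Cauchy–Schwarz over $k$ finishes the proof. ∎

### 4.2. Proof of Theorem 3.1(a)

Fix a small $\epsilon$ as in Lemma 4.3. Here $C$ depends only on $\mathcal T$. Work on the events of Lemmas 4.1–4.3, and suppose that
$$\|\Pi(F(w+\lambda v)-F(w))\|\le\epsilon\lambda\sqrt n$$
for a pair in the box, with $\lambda>0$ and $\|v\|=1$. By Lemma 4.2, $v$ is spread.

Round $v$ toward zero to $\tilde v\in(\epsilon/\sqrt d)\mathbb Z^d$. There are at most $(C/\epsilon)^d$ possible $\tilde v$, and they still satisfy (4). The point $w+\lambda\tilde v$ lies in the box. By Lemma 4.1, the matrix with $g_k=g_{w_k,\lambda\tilde v_k}$ obeys $\|\Pi A\tilde v\|\le C\epsilon\sqrt n$.

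Bounded monotone functions are totally bounded in $L^1(X)$, so $\mathcal G$ has a finite $\epsilon^2$-net $\mathcal M\subset\mathcal G$. For fixed $h$, the functions $g_{t,h}$ increase pointwise with $t$, and their means lie in an interval of length $p_*=p(\Theta)-p(-\Theta)\le1$. Hence they are all within $2\epsilon^2$ of a list $\mathcal M(h)\subset\mathcal M$ of size at most $1+p_*\epsilon^{-2}$.

The coordinates of $\tilde v$ lie in a fixed set of $O(\sqrt d/\epsilon)$ values $z$. As $\lambda$ varies, there are therefore only $e^{O_\epsilon(\sqrt d)}$ different assignments $z\mapsto\mathcal M(\lambda z)$. Replace each $g_k$ by a nearby $\tilde g_k$ from its list. Lemma 4.3 gives
$$\frac1n\sum_i\zeta\Big(\sum_k\tilde v_k\tilde g_k^\circ(x_{ik})-b\Big)\le\epsilon_1:=C\epsilon\sqrt{\log(1/\epsilon)}\tag{5}$$
for some $b\in\epsilon\mathbb Z\cap[-C,C]$.

For fixed $(\tilde v,\tilde g,b)$, (3) and (4) show that each summand $\zeta_i$ in (5) has $\mathbb Ee^{-\zeta_i/\epsilon_1}\le C\epsilon_1$. By Markov's inequality, (5) has probability at most $(C\epsilon_1)^n$. The union bound is
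$$e^{O_\epsilon(\sqrt d)}\,(C/\epsilon)^d\,(1+p_*\epsilon^{-2})^d\,\big(C\epsilon\sqrt{\log(1/\epsilon)}\big)^n.\tag{6}$$
For $\delta>3$ and small $\epsilon=\epsilon(\delta,\mathcal T)$, this tends to zero. ∎

**Remark 4.4 (Narrow boxes)** If $\delta>1$, $\epsilon=\epsilon(\delta,\mathcal T)$ is small and $p_*\le\epsilon^2$, then (6) again tends to zero. So any ratio above $1$ gives stability in a sufficiently narrow box.

### 4.3. Proof of Theorem 3.1(b)

Call the points $-x_{ik}\in[-\Theta,\Theta]$ the kinks of column $k$. The density is bounded, so w.h.p. every column has two properties. Its kinks and the points $\pm\Theta$ are $d^{-4}$-separated. Also, every interval of length $h$ contains at most $C(nh+1)\log d$ of its kinks.

Suppose a pair $w,w+\Delta$ violates (b). By Lemma 4.2, $v=\Delta/\|\Delta\|$ is spread. We may assume $\|\Delta\|\ge d^{-5}$. Otherwise, dilate all the intervals between $w_k$ and $w_k+\Delta_k$ by a common factor until $\|\Delta\|=d^{-5}$. An interval with a kink in its interior is dilated about that kink, and any other interval is kept in its gap. This does not change $Av$.

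**Discretizing the direction:** Define
$$\Lambda(v)=\min\Big(d^\alpha,\ \inf\{s\ge\sqrt{\eta_0d}:\ \mathrm{dist}(sv,2\pi\mathbb Z^d)\le\log d\}\Big).$$
Divide the differences $\Delta$ under consideration into $O(\log d)$ classes. The top class has $\Lambda=D:=d^\alpha$. The others have $\Lambda<d^\alpha$ and $D\le\Lambda<2D$, for dyadic multiples $D$ of $\sqrt{\eta_0d}$.

In the latter classes, $v$ is within $2\log d/D$ of the direction of an integer vector of norm at most $D$. There are at most $(CD/\sqrt d)^d$ such vectors. The norm of $\Delta$ varies over a polynomial range. Each class therefore contains a deterministic net of relative accuracy $C\log d/D$, of size at most
$$(CD)^d\ \text{ for the top class},\qquad(CD/\sqrt d)^d\ \text{ for the others}.$$
Replace $\Delta$ by its net point $\tilde\Delta\in[-2\Theta,2\Theta]^d$. We can do this within the box by moving each endpoint of coordinate $k$ by at most $|\Delta_k-\tilde\Delta_k|$. By Lemma 4.1, the new pair has $\|\Pi A\tilde v\|\le C\sqrt n\log d/D$, where $\tilde v=\tilde\Delta/\|\tilde\Delta\|$.

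**Discretizing the location:** Put $J=\lceil D/\sqrt d\rceil$ and fix $k$ with $h=|\tilde\Delta_k|>0$. Column $k$ is $(g_{t,h}(x_{ik}))_i$ for some $t\in[-\Theta,\Theta-h]$. Mark a grid of $nJ$ equal steps in this range. Also mark those *anchored* points $-x_{ik}-jh/J$, $i\le n$, $0\le j\le J$, that lie in the range. Label each mark by its grid index or by $(i,j)$. There are at most $CnJ\le C\sqrt d\,D$ labels.

Between consecutive marks the column is affine in $t$. If it is not constant there, then the step is at most $\min(h/J,C/(nJ))$. At most $C(nh+1)\log d$ entries vary, each with slope $1/h$. So the column changes by at most $C\log d/J$ in norm.

Round the columns independently and without bias to neighboring marks. The mean squared change in $A\tilde v$ is at most $(C\log d/J)^2$. Some choice of labels therefore satisfies
$$\|A\tilde v-b\mathbf 1\|\le\epsilon\sqrt n,\qquad\epsilon=C\log d/D,\tag{7}$$
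with $b\in D^{-1}\mathbb Z\cap[-2\sqrt d,2\sqrt d]$.

**Union bound:** Fix $\tilde\Delta$, $b$ and the labels. Condition on the at most $d$ entries that serve as anchors, and discard the choice if a mark is out of range. Now the $g_k\in\mathcal G$ are fixed, and the other entries remain independent.

All but at most $d/\log d$ rows contain at most $\log d$ anchors. Deleting that many coordinates preserves (4). By the definition of $\Lambda$, it also leaves $\sum_k(1-\cos s\tilde v_k)\ge c\log^2d$ for $\sqrt{\eta_0d}\le|s|<D$. By (3), each such row has
$$\mathbb E\exp\big(-((A\tilde v)_i-b)^2/\epsilon^2\big)\le C\epsilon .$$
Since $\epsilon^{-1/\log d}\le C$, the event (7) has probability at most $(C\epsilon)^n$.

The union bound is $(D^{2-\delta}d^{o(1)})^d$ for each lower class, and $(d^{1/2-\alpha(\delta-2)+o(1)})^d$ for the top class. Both are at most $d^{-cd}$. ∎

## 5. CONSTRUCTING CONFUSABLE VECTORS

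We prove (c) and (d) together. We call (d) the *lattice case*, and there we set $m=2$ and $\alpha=1/2$. We call (c) the *ramp case*, and there we set $m=3$ and fix $\alpha\in(1/2,\beta)$. In both cases $n\le(m-c)d$. Fix a small $\eta\in(0,1/10)$ and put
$$h=d^{-1+\eta},\quad\tau=d^{-1/8},\quad B=d\tau^2,\quad S=d^{\alpha-1/2},\quad s_0=d^{-1/2}\log d .$$
A quantity is *negligible* if it is smaller than every fixed power of $1/d$.

### 5.1. Candidates

A candidate is $\theta=(t_k,v_k)_{k\le d}$. Under the law $\mu$ its coordinates are i.i.d., and $\ell(t_k)$ is uniform on $[\ell(-\Theta)+1,\ell(\Theta)]$. By regularity, $t_k$ has a bounded density. Write $\sigma_k=\sqrt{p(t_k)(1-p(t_k))}$ and $a_k=\sigma_kv_k$.

- In the lattice case, $v_k$ is uniform on $\{\pm\lceil1/\sigma_k\rceil,\ \pm(\lceil1/\sigma_k\rceil+1)\}$. Set $\xi_k=v_kg_{t_k,0}$ and $\hat\psi=\mathbf 1_{[-\pi,\pi]}$.
- In the ramp case, $a_k$ is uniform on $[-2,-1]\cup[1,2]$ and independent of $t_k$. Set $\xi_k=v_kg_{t_k,-h|v_k|}$ and $\hat\psi(s)=e^{-s^2/2S^2}$.

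In both cases $1\le|a_k|\le2$ and $1\le|v_k|\le C_1$ for a constant $C_1$. In the ramp case, $\xi_k(hy-t_k)=\mathrm{sgn}(v_k)\,y$ for $0\le y\le|v_k|$, and $\xi_k$ is constant on each side of this ramp. Define
$$r_\theta(x)=\sum_k\xi_k(x_k),\qquad\psi(r)=\int e^{isr}\hat\psi(s)\,ds,\qquad W_\theta(x)=\frac{\psi(r_\theta(x))}{\mathbb E\psi(r_\theta)} .$$
In the lattice case $\psi(r)=2\pi\mathbf 1(r=0)$ on the integers. In the ramp case $\psi(r)=\sqrt{2\pi}Se^{-S^2r^2/2}$. Our goal is a candidate for which $\prod_iW_\theta(x_i)$ is not too small.

Let $G$ be the set of candidates with $|\mathbb Er_\theta|\le C_1+1$. In the lattice case, require also that no prime divides more than $2d/3$ of the $v_k$. Then $\mu(G)\ge c/\sqrt d$. Indeed, up to one summand, $\mathbb Er_\theta$ is distributed as the difference of two i.i.d. sums of variance $O(d)$. By Chebyshev and Cauchy–Schwarz, these fall in the same unit cell with probability at least $c/\sqrt d$. Each of the finitely many relevant primes divides $v_k$ with probability at most $1/2$, so the second requirement fails with probability at most $e^{-cd}$.

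For a pair $\theta,\theta'$, let $V,V'$ be the variances of $r_\theta,r_{\theta'}$ and let $q$ be their correlation. Put
$$\rho=\sqrt{1-q^2},\qquad K=\mathbb E\,W_\theta W_{\theta'}.$$
Since $\mathrm{Var}\,\xi_k=a_k^2+O(\sqrt h)$, we have $V,V'\in[d/2,5d]$.

An index $k$ is *distant* if $|t_k-t_k'|>C_1h$. The pair is *separated* if it has at least $3d/4$ distant indices in the lattice case, or at least $\eta d$ in the ramp case. It is *typical* if it is separated and $|q|\le\tau$.

Let $\chi(s,s')=\mathbb Ee^{i(sr_\theta+s'r_{\theta'})}$ and
$$D_k(s,s')=1-\big|\mathbb Ee^{i(s\xi_k+s'\xi_k')}\big|^2,\qquad D=\sum_kD_k,$$
so that $|\chi|\le e^{-D/2}$. Writing $D_k$ as the mean of $1-\cos$ over two independent copies of $X$ gives three facts:
$$D_k(z-z')\le2D_k(z)+2D_k(z'),\tag{8}$$
$$\tfrac12\mathrm{Var}(s\xi_k+s'\xi_k')\le D_k(s,s')\le\mathrm{Var}(s\xi_k+s'\xi_k')\quad\text{for }|s|,|s'|\le c_1:=\tfrac1{4C_1},\tag{9}$$
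$$D_k(s,s')\ge\mathcal T\,\mathbb E\big[1-\cos(s\xi_k(X)+s'\xi_k'(X))\big].\tag{10}$$
For (10), restrict one copy to $(-\infty,-\Theta)$. Below, frequencies lie in the support of $\hat\psi$.

**Lemma 5.1 (Local limit estimates)** *Uniformly over $\theta,\theta'\in G$:*

*(i) $\mathbb E\psi(r_\theta)=(1+o(\tau^2))\sqrt{2\pi/V}$. Hence $W_\theta\le Cd^\alpha$ and $K\le Cd^\alpha$.*

*(ii) A separated pair has $\rho\ge c\sqrt h$ and $K\le3/\rho$.*

*(iii) A separated pair with $|q|\le1/2$ has $K\le1+q^2+\tau^2$, and $\chi(z)$ is negligible for $\|z\|\ge s_0$.*

*Proof.* We first show that separated pairs satisfy
$$D(s,s')\ge c\,dh\min(1,s^2+s'^2).\tag{11}$$

In the ramp case, the two ramps at a distant index are disjoint. Restricting (10) to the ramp of $\xi_k$ gives
$$D_k\ge ch\inf_b\int_0^1(1-\cos(sy+b))\,dy\ge ch\min(1,s^2),\tag{12}$$
and the same holds for $s'$. When $s'=0$, (12) holds at every index.

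In the lattice case, at a distant index $s\xi_k+s'\xi_k'$ equals $sv_k+s'v_k'$ with probability at least $c$. It equals one of $sv_k$ and $s'v_k'$ with probability at least $ch$. By (10), $D_k\ge ch\,\mathrm{dist}(sv_k,2\pi\mathbb Z)^2$. For small $c$, the values of $v_k$ that occur at $cd$ or more distant indices account for more than $2d/3$ indices. Their greatest common divisor is therefore $1$, and Bézout's identity gives $D\ge c\,dh\,s^2$. The same holds for $s'$.

This proves (11). When $s'=0$, the same arguments prove it without separation.

By (11), $\chi$ is negligible outside $[-c_1,c_1]^2$. Inside, (9) gives $|\chi(z)|\le e^{-z^T\Sigma z/4}$, where $\Sigma$ is the covariance matrix of $(r_\theta,r_{\theta'})$. For $\|z\|\le s_0$, Taylor expansion and the bound on the means give
$$\chi(z)=e^{-z^T\Sigma z/2}\big(1+O(d^{-1/2}\log^3d)\big).$$
Integrating $\hat\psi(s)\chi(s,0)$ proves (i).

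Comparing (11) with (9) near zero gives $\Sigma\succeq c\,dh\,I$, so $\rho\ge c\sqrt h$. Since $\int e^{-z^T\Sigma z/4}dz=4\pi/(\rho\sqrt{VV'})$, we get $K\le3/\rho$.

If $|q|\le1/2$, then $\Sigma\succeq cd\,I$, so $\chi$ is negligible for $\|z\|\ge s_0$. Integration gives $K=(1+o(\tau^2))/\rho\le1+q^2+\tau^2$. ∎

### 5.2. Second Moment

Let $\tilde q,\tilde\rho$ be the values of $q,\rho$ when each $\xi_k$ is replaced by the step function $v_kg_{t_k,0}$. This changes the centered $r_\theta$ by $O(\sqrt{dh})$ in $L^2$, so $|q-\tilde q|+|\rho-\tilde\rho|\le C\sqrt h$. In the lattice case nothing changes.

**Lemma 5.2 (Overlaps)** *There is an absolute $\rho_0\in(0,1/4)$ such that the following holds for every $\Gamma\ge1$, provided $L$ exceeds a constant depending only on $\Gamma$. For fixed $\theta$ and $\theta'\sim\mu$,*
$$\mathbb P(|\tilde q|\ge x)\le2e^{-\Gamma dx^2}\quad(0\le x\le1),\qquad\mathbb P(\tilde\rho\le x)\le\frac Cx\,2^{-d}\Big(\frac x{12}\Big)^{md}\quad(0<x\le2\rho_0).$$

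*Proof.* The standardized steps $e_k=(g_{t_k,0}-p(t_k))/\sigma_k$ satisfy $\langle e_k,e_k'\rangle=e^{-z_k/2}$ in $L^2(X)$, where $z_k=|\ell(t_k)-\ell(t_k')|$. Thus $|\tilde q|\le|\sum_kY_k|/d$ with $Y_k=a_ka_k'e^{-z_k/2}$.

The $Y_k$ are independent, symmetric and bounded by $4$, and $\mathbb EY_k^2\le32/(L-1)$. For large $L$ this gives $\mathbb Ee^{\lambda Y_k}\le e^{\lambda^2/4\Gamma}$ whenever $|\lambda|\le2\Gamma$. Chernoff's bound with $\lambda=2\Gamma x$ proves the first claim.

If $\tilde\rho\le x$, then $\sum_k\|a_k'e_k'-ba_ke_k\|^2\le16x^2d$ for one of at most $C/x$ grid values $b\in[-2,2]$. Each summand equals
$$a_k'^2(1-e^{-z_k})+(a_k'e^{-z_k/2}-ba_k)^2 .$$
The first term is at least $\min(z_k,1)/2$. Integrating over $\ell(t_k')$, and in the ramp case also over $a_k'$, gives
$$\mathbb E\exp\big(-\|a_k'e_k'-ba_ke_k\|^2/x^2\big)\le\frac{8x^m}{L-1}+e^{-1/2x^2}.$$
For small $\rho_0$ and large $L$, this is at most $\frac12e^{-16}(x/12)^m$. Apply Markov's inequality. ∎

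Pairs that are not separated can have arithmetic resonances at many frequencies. The next lemma counts these pairs, and it is the source of the exponent $\beta$.

**Lemma 5.3 (Nearby ramps)** *In the ramp case, fix $\theta$, draw $\theta'\sim\mu$, and let $M=\iint\hat\psi(s)\hat\psi(s')e^{-D/2}\,ds\,ds'$. For $\lambda\ge1$,*
$$\mathbb P(\text{the pair is not separated and }dM\ge\lambda)\le4^d\big(d^{-1/2+2\eta}\lambda^{-2}\big)^{(1-2\eta)d}.$$

*Proof.* At the cost of a factor $2^d$, fix a set $I$ of size $\lceil\eta d\rceil$ that contains all distant indices. Renumber so that $I$ comes first, and reveal the coordinates of $\theta'$ in order. Let $M_k$ be the integral with $D$ replaced by $\sum_{j\le k}D_j$. Let $\omega_k$ be the probability measure on frequencies whose density is proportional to the integrand of $M_{k-1}$. Then
$$M_k\le M_{k-1}\big(1-\omega_k(D_k)/4\big).$$
Put $\gamma=d^{-1+\eta/2}$. If $dM\ge1$, then since $M_0=2\pi S^2$, at most $C\log d/\gamma=o(d)$ indices have $\omega_k(D_k)>\gamma$. On the event in question, at least $(1-2\eta)d$ indices $k\notin I$ therefore satisfy
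$$dM_{k-1}\ge\lambda,\qquad|t_k-t_k'|\le C_1h,\qquad\omega_k(D_k)\le\gamma.\tag{13}$$
It suffices to show that, given the past, (13) has probability at most $d^{-1/2+2\eta}\lambda^{-2}$. A union bound over the set of these indices costs the second factor $2^d$.

**The frequencies are spread out:** Write $D_I=\sum_{j\in I}D_j$. For fixed $s'$, let $s_*$ minimize $D_I(\cdot,s')$ to within $1$. By (8), (9) and (12),
$$4D_I(s,s')+2\ge D_I(s-s_*,0)\ge c\min\big(d(s-s_*)^2,\,dh\big).$$
Hence $\int\hat\psi(s)e^{-D_I/2}ds\le C/\sqrt d$. When $dM_{k-1}\ge\lambda$, the $s'$-marginal of $\omega_k$ thus has density at most $u=C\sqrt d/\lambda$.

For any real $b$, the function $y\mapsto\omega_k(e^{i(sb+s'y)})$ is the Fourier transform of a function dominated by this marginal. Plancherel's theorem gives
$$\mathrm{Leb}\{y:\ \omega_k(\cos(sb+s'y))\ge1/2\}\le8\pi u.\tag{14}$$

**The height is constrained:** Restrict (10) to $X\ge\Theta$. Then (13) implies $\omega_k(1-\cos(sv_k+s'v_k'))\le C\gamma$. Take $N=\lfloor c/\sqrt\gamma\rfloor$ and use $1-\cos Nz\le N^2(1-\cos z)$. It follows that $Nv_k'$ lies in the set (14) with $b=Nv_k$. So $v_k'$ lies in a set of measure at most $Cu\sqrt\gamma$ that is determined by the past.

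**The location is constrained:** Fix $v_k'$ and restrict (10) to the ramp of $\xi_k'$. Since $\gamma=o(h)$, (13) implies that for at least half of the $y\in[0,1]$,
$$\omega_k\big(\cos(s\xi_k(x)+s'\,\mathrm{sgn}(v_k')\,y)\big)\ge1/2,\qquad x=hy-t_k'.$$
Here $x$ lies in a fixed interval of length $Ch$. By (14), the pairs $(x,y)$ with this property have area at most $Chu$. The map $(t_k',y)\mapsto(x,y)$ preserves area, so $t_k'$ lies in a set of measure at most $Chu$.

The pair $(t_k',v_k')$ has a bounded density. Thus (13) has conditional probability at most $Chu^2\sqrt\gamma\le d^{-1/2+2\eta}\lambda^{-2}$. ∎

**Lemma 5.4 (Atypical pairs)** *Let $K_+=\max(K,1)$. If $L\ge L_0$ and $\eta$ is small enough, then for every $\theta\in G$,*
$$\int_GK_+^n\,\mathbf 1(\text{the pair is atypical})\,d\mu(\theta')\le e^{-150B}.$$

*Proof.* Choose an absolute $\Gamma\ge1000$ with $(3/\rho_0)^3e^{-\Gamma/5}\le1/2$. Lemma 5.2 then fixes $L_0$. We split the separated pairs into $O(\log d)$ ranges and use Lemmas 5.1 and 5.2.

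- If $x<|q|\le\min(2x,1/2)$ with $x\ge\tau$, then $K_+^n\le e^{24dx^2}$ and $|\tilde q|\ge x/2$. The contribution is at most $2e^{(24-\Gamma/4)dx^2}\le e^{-200B}$.
- If $|q|>1/2$ and $\rho>\rho_0$, the contribution is at most $2(3/\rho_0)^{3d}e^{-\Gamma d/5}\le2^{1-d}$.
- If $x/2<\rho\le x$ with $C\sqrt h\le x\le\rho_0$, then $K_+^n\le(6/x)^{md}$ and $\tilde\rho\le2x$. The contribution is at most $(C/x)2^{-d}$.
- If $c\sqrt h\le\rho\le C\sqrt h$, the contribution is at most $C^dh^{(md-n)/2}\le d^{-cd}$.

Now consider pairs that are not separated. In the lattice case, cover $[-\pi,\pi]^2$ by boundedly many squares of side at most $c_1$. If $z_*$ minimizes $D$ on one of them, then (8) gives $D(z)\ge D(z-z_*)/4$ there. By (9) and Lemma 5.1(i), $K\le C\min(1/\rho,\sqrt d)$. A dyadic sum using Lemma 5.2 gives $\int_GK_+^{2d}\,d\mu\le C^d$. The pair fails to be separated with probability at most $2^d(Ch)^{d/4}$. Since $\delta<2$, Hölder's inequality bounds the contribution by $d^{-cd}$.

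In the ramp case, Lemma 5.1(i) gives $K\le C_2dM$. The pairs with $K\le C_2$ contribute at most $C^dh^{(1-\eta)d}$. For dyadic $1\le\lambda\le Cd^\alpha$, Lemma 5.3 bounds the contribution of $C_2\lambda<K\le2C_2\lambda$ by
$$C^d\lambda^n\big(d^{-1/2+2\eta}\lambda^{-2}\big)^{(1-2\eta)d}\le\big(d^{\,\alpha(\delta-2+4\eta)-1/2+3\eta+o(1)}\big)^d .$$
Since $\alpha(\delta-2)<1/2$, this is at most $d^{-cd}$ for small $\eta$. ∎

### 5.3. Adding One Probe at a Time

The second moment alone gives only a small probability of success. To reach high probability, we show that a fresh probe almost never removes half of the weight.

**Lemma 5.5 (One more probe)** *Let $\nu$ be a probability measure on $G$ under which two independent candidates are atypical with probability at most $e^{-B}$. For a random probe $x$, put $R=\int W_\theta(x)\,d\nu$. Then*
$$\mathbb ER=1,\qquad\mathrm{Var}\,R\le3\tau^2,\qquad\mathbb P(R<1/2)\le d^{-2}.$$

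*Proof.* The first two claims follow from $\mathbb EW_\theta=1$, $\mathbb ER^2=\nu^{\otimes2}(K)$ and Lemma 5.1. For the third, let $b_\theta=1/(\sqrt d\,\mathbb E\psi(r_\theta))\le C$ and $H_s(x)=\int b_\theta e^{isr_\theta(x)}d\nu$. Then
$$R-1=\sqrt d\int\hat\psi(s)\,(H_s-\mathbb EH_s)\,ds.\tag{15}$$
For $|s|\ge s_0$, the quantity $\mathbb E|H_s|^2=\nu^{\otimes2}(b_\theta b_{\theta'}\chi(s,-s))$ is negligible by Lemma 5.1(iii). These frequencies contribute a term of negligible $L^2$ norm to (15).

For $|s|\le s_0$ we use the moment form of the Efron–Stein inequality [16]. It states that a function $H$ of independent variables satisfies
$$\|H-\mathbb EH\|_{64}^2\le C\Big\|\sum_k|H-H^{(k)}|^2\Big\|_{32},$$
where $H^{(k)}$ has the $k$th variable replaced by an independent copy $x_k'$. Put $\Delta_k(\theta)=\xi_k(x_k')-\xi_k(x_k)$. Expanding the exponential to first order gives
$$\sum_k|H_s-H_s^{(k)}|^2\le Cs^2\iint\Big|\sum_k\Delta_k(\theta)\Delta_k(\theta')\Big|\,d\nu\,d\nu+Cds^4 .$$
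The inner sum has independent bounded terms and mean $2q\sqrt{VV'}$. Its $L^{32}$ norm is at most $Cd\tau$ for typical pairs, and at most $Cd$ for all pairs. Hence $\|H_s-\mathbb EH_s\|_{64}\le C\sqrt\tau\log d$.

The low frequencies therefore contribute at most $Cd^{-1/16}\log^2d$ to (15) in $L^{64}$. Markov's inequality, applied to the two parts, completes the proof. ∎

**Proof of Theorem 3.1(c) and (d).** Let $\bar\mu=\mu(\cdot\mid G)$, and define
$$Z_j=\int\prod_{i\le j}W_\theta(x_i)\,d\bar\mu,\qquad U_j=\iint_{\text{atypical}}\ \prod_{i\le j}W_\theta(x_i)W_{\theta'}(x_i)\,d\bar\mu\,d\bar\mu .$$
Lemma 5.4 and $\mu(G)\ge c/\sqrt d$ give $\mathbb EU_j\le e^{-100B}$ for $j\le n$. Let $\mathcal E_j$ be the event that, for all $0\le i<j$,
$$Z_i\ge e^{-40B},\qquad U_i\le e^{-99B},\qquad Z_{i+1}\ge Z_i/2.\tag{16}$$
When the first two conditions hold at step $i$, we have $U_i/Z_i^2\le e^{-19B}$. Lemma 5.5 then applies, conditionally on the first $i$ probes, to $R=Z_{i+1}/Z_i$.

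Since $R^{-1}\mathbf 1(R\ge1/2)\le1-(R-1)+2(R-1)^2$, induction gives
$$\mathbb E[Z_j^{-1}\mathbf 1_{\mathcal E_j}]\le(1+6\tau^2)^j\le e^{18B}.$$
Considering the three conditions of (16) in turn, we obtain
$$\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le e^{-22B}+e^{-B}+d^{-2}.$$
So $\mathcal E_n$ holds w.h.p., and on it $Z_n\ge2^{-n}$.

In the lattice case, a set of candidates of positive $\mu$-measure then satisfies
$$\sum_kv_k\mathbf 1(x_{ik}+t_k\ge0)=0\qquad\text{for all }i.$$
Choose one for which no $t_k$ is a kink or an endpoint of the box. Near $t$ the map $F$ is affine, and $v\ne0$ lies in the kernel of its Jacobian. This proves (d).

In the ramp case, some candidate has $\prod_iW_\theta(x_i)\ge2^{-n}$. Since $W_\theta\le Cd^\alpha e^{-S^2r_\theta^2/2}$, it satisfies $\sum_ir_\theta(x_i)^2\le Cn\log d/S^2$. Define two points of the box by
$$w_k=t_k-h\max(-v_k,0),\qquad w_k'=t_k-h\max(v_k,0).$$
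Then $w-w'=hv$ and $F(w)-F(w')=h\,(r_\theta(x_i))_i$. As $\|v\|\ge\sqrt d$, we get $\kappa\le Cd^{-\alpha}\sqrt{\log d}$. Since $\alpha\in(1/2,\beta)$ was arbitrary, (c) follows. ∎

## 6. CONCLUSIONS

For regular probes and a wide box, the additive ReLU model needs two probes per coordinate to distinguish all vectors, and three to distinguish them stably. Between these ratios, noise amplification follows an explicit power law. Above three, stability holds for every distribution with $\mathcal T>0$.

The results concern information and do not supply an efficient decoder at the thresholds. The boundary ratios $\delta=2$ and $\delta=3$ are not settled, and our $L_0$ is large. The experiments in [1] also show a transition near $n=2d$, but they concern one random vector in a narrower box, and we do not claim to explain them.

## 7. REFERENCES

[1] S. Oymak and M. S. Asif, "Exactly decoding a vector through ReLU activation," in *Proc. IEEE ICASSP*, 2019.

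[2] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[3] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Advances in Neural Information Processing Systems*, 2023.

[4] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks," *arXiv preprint arXiv:2611.25867*, 2026.

[5] Y. Xia and Z. Xu, "Finite samples for shallow neural networks," *arXiv preprint arXiv:2503.12744*, 2025.

[6] M. Fornasier, T. Klock, M. Mondelli, and M. Rauchensteiner, "Finite sample identification of wide shallow neural networks with biases," *arXiv preprint arXiv:2211.04589*, 2022.

[7] X. Xie, "The injectivity threshold of a Gaussian ReLU layer," *arXiv preprint arXiv:2610.07492*, 2026.

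[8] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," *arXiv preprint arXiv:1302.4618*, 2013.

[9] S. Mendelson, "Learning without concentration," *Journal of the ACM*, vol. 62, 2015.

[10] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Communications on Pure and Applied Mathematics*, vol. 62, 2009.

[11] G. V. Livshyts, "The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding," *Journal d'Analyse Mathématique*, vol. 145, 2021.

[12] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," *arXiv preprint arXiv:2102.05163*, 2021.

[13] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Periodica Mathematica Hungarica*, vol. 8, 1977.

[14] A. Ferber, V. Jain, K. Luh, and W. Samotij, "On the counting problem in inverse Littlewood–Offord theory," *Journal of the London Mathematical Society*, vol. 103, 2021.

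[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Annals of Probability*, vol. 33, 2005.
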